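# Regularizing Random Labelling Problems: a Benign Landscape for the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

We add to the Sherrington–Kirkpatrick energy a smooth function that does not depend on the couplings. With high probability, every approximate second-order critical point of the sum then rounds to a $(1-\varepsilon)$-optimal configuration. The construction applies to pairwise labelling problems on any regular graph of large degree, with independent centred potentials, no unary terms and a given bound on the operator norm. The guaranteed level is the value of a control problem for diffusions. For two labels, a theorem of Lopatto lets us identify it with the Parisi constant, and the same level is guaranteed for arbitrary signs on regular graphs of large degree and girth.

*Keywords:* labelling, non-convex optimization, strict saddle property, continuation methods, spin glasses

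## 1. Introduction

This paper asks whether a labelling problem can be deformed into a smooth problem that local search solves, while the solutions of the deformed problem remain good labellings. Baratchart, Berthod and Pottier [5] obtained the first property by replacing simplices with $l^p$-spheres, and left the return to the original constraints as a heuristic. For random pairwise potentials on regular graphs of large degree, we obtain both properties from a single deformation.

Our main result is Theorem 6.1. Let $f$ be the quadratic objective, with no unary terms and with a given bound on its operator norm. We construct a function $\Psi$, independent of the potentials, such that with high probability every point is of one of three kinds:

- the gradient of $f+\Psi$ is large;
- the Hessian of $f+\Psi$ has an eigenvalue above a fixed positive number;
- the point rounds to a labelling worth nearly $\mathcal E_M$ per site, or more.

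The constant $\mathcal E_M$ depends only on the number $M$ of labels. For two labels and Gaussian couplings on the complete graph, which is the Sherrington–Kirkpatrick (SK) model, it is the true asymptotic optimum. Thus any method that finds approximate second-order critical points finds near ground states, from any initial guess. For $M\ge3$ we do not claim that $\mathcal E_M$ is optimal.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves a spectral inequality. In Section 5 we use it to construct a first correction, under which every ascent from the centre succeeds. Section 6 adds two $l^p$ terms that remove the remaining poor maxima. Section 7 treats two labels.

## 2. Some motivations: continuation methods and spurious maxima

The most probable labelling of a Markov random field maximizes a multilinear polynomial on a product of simplices. It is shown in [5] that, for non-negative coefficients, the problem becomes equivalent to a concave one on a product of $l^p$-spheres when $p$ is at least the degree. Deterministic Pseudo-Annealing lowers $p$ to 1 and tracks a local maximum through the bifurcations. On random instances with two labels and pairwise cliques, the experiments of [5] came close to the optimum. That paper closes by noting that the outcome may depend on the schedule, and that such methods lack a theory.

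The SK model is the standard test for this question. Its optimum is asymptotic to $P_*N$, where $N$ is the number of sites and $P_*$ is given by the Parisi formula [25]. Numerically, $P_*\approx0.7632$ [8]. The expected number of local optima is exponential in $N$ [1]. Low-rank relaxations have well-behaved local maxima [20], but these approximate a semidefinite program. Semidefinite relaxations of any fixed degree have value asymptotic to $N$ [14], while rounding the top eigenvector gives only $2N/\pi$ [2].

The value $P_*$ is known to be attainable by specially designed iterations. Following Subag's Hessian ascent on the sphere [24], Montanari [21] reached it by message passing, under a hypothesis since proved by Lopatto [19]. El Alaoui, Montanari and Sellke expressed the performance of such algorithms as a stochastic control problem [11] and treated graphs of large girth [12]. See [15] for the dependence on the accuracy.

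The closest work is that of Jekel, Sandhu and Shi [16]. Carrying out a proposal of Subag, they add to the energy an instance-independent potential derived from the generalized TAP free energy [7]. They then take Gaussian steps with a prescribed covariance.

These results each describe one trajectory, whose statistics are controlled by the way it is generated. We prove a statement about all points, namely a strict saddle property in the sense of [13]. We borrow the control problem from [11, 21]. From [16, 24] we borrow the use of an instance-independent potential, and from [16] the use of Hessian estimates that are uniform over diagonal perturbations. The new ingredients are a penalty that makes the Hessian argument valid at arbitrary points, and a way of joining it to an $l^p$ term controlled by Euler's identity.

## 3. Preliminaries and notations

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for operator norms. The positive part of a symmetric matrix $X$ is $X_+$. The function $X\mapsto|X_+|$ is the distance to the negative semidefinite cone, so it is convex and 1-Lipschitz.

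Let $G$ be a simple $\Delta$-regular graph on $N$ sites. For a family $y=(y_i)$ of numbers, vectors or matrices, put
$$\langle y\rangle=\frac1N\sum_iy_i,\qquad [y]=\langle|y|^2\rangle^{1/2},\qquad \bar y_i=\frac1\Delta\sum_{j\sim i}y_j .$$
The map $y\mapsto\bar y$ is self-adjoint, preserves $\langle y\rangle$ and does not increase $[y]$.

Let $M\ge2$ and $m=M-1$. Represent the labels by unit vectors $e_1,\dots,e_M\in\mathbb R^m$ with $e_a\cdot e_b=-1/m$ for $a\ne b$. Put
$$\ell_a(y)=-m\,e_a\cdot y,\qquad \gamma(y)=\max_a\ell_a(y).$$
The convex hull of the labels is the simplex $S=\{\gamma\le1\}$, and $|y|\le\gamma(y)$. For $M=2$ we have $S=[-1,1]$. Set $\mathcal K=S^N$, and $q(x)=[x]^2$ for $x\in(\mathbb R^m)^N$.

Each edge carries an $m\times m$ matrix $J_{ij}=J_{ji}^T$. Let $A$ have blocks $A_{ij}=J_{ij}/\sqrt\Delta$ on edges and zero blocks elsewhere. The objective is
$$f(x)=\tfrac12\,x^TAx. \tag{3.1}$$
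The tables $(e_a^TJ_{ij}e_b)_{a,b}$ are exactly the pair potentials with zero row and column sums. Since $f$ is affine in each $x_i$, moving the $x_i$ in turn to a best vertex rounds any $x\in\mathcal K$ to a labelling of value at least $f(x)$.

We consider two classes of instances.

**(R)** The entries of the $J_{ij}$, $i<j$, are independent with mean 0 and variance 1. They are either all Gaussian or all bounded by 2 in absolute value.

**(D)** $M=2$ and the $J_{ij}$ are arbitrary signs.

An assertion holds **$\Delta_0$-typically** if, for every $\Delta$-regular graph with $\Delta\ge\Delta_0$, it holds with probability at least $1-e^{-N}$ in case (R), and it holds for all signs in case (D) provided that the girth is also at least $\Delta_0$.

Let $\sigma:[0,T]\times\mathbb R^m\to\mathbb R^{m\times m}$ be $C^\infty$ and vanish for $y$ outside a compact subset of the interior of $S$. Let
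$$dY_t=\sigma(t,Y_t)\,dB_t,\qquad Y_0=0, \tag{3.2}$$
where $B$ is a standard Brownian motion. Call $\sigma$ *admissible* if $\mathbb E|\sigma(t,Y_t)|^2=1$ for all $t$. In that case $T=\mathbb E|Y_T|^2\le1$. Define
$$\mathcal E_M=\sup_{\sigma\ {\rm admissible}}\int_0^T\mathbb E\operatorname{tr}\sigma(t,Y_t)\,dt. \tag{3.3}$$
If $\mathbb E|\sigma(t,Y_t)|^2$ is merely positive, taking $\mathbb E|Y_t|^2$ as the new time makes $\sigma$ admissible. Hence
$$\mathcal E_M\ge\int_0^T\mathbb E\operatorname{tr}\sigma(t,Y_t)\,\big(\mathbb E|\sigma(t,Y_t)|^2\big)^{1/2}dt. \tag{3.4}$$
A bump function times the identity gives $\mathcal E_M>0$, and the Cauchy–Schwarz inequality gives $\mathcal E_M\le\sqrt m$.

## 4. A spectral property

The next lemma limits the extent to which a block-diagonal matrix can cancel the positive spectrum of $A$. It is uniform, so the blocks may depend on $A$. The test matrices are weighted versions of the Gaussian waves on trees used in [9].

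**Lemma 4.1.** *Given $M$, $L\ge1$ and $\varepsilon>0$, there is $C_0\ge1$ with the following property. For all $R,\delta>0$ there is $\Delta_0$ such that, $\Delta_0$-typically, all families of $m\times m$ matrices $\sigma_i$ and symmetric matrices $H_i$ with $|\sigma_i|\le L$ and $|H_i|\le R$ satisfy*
$$\langle\operatorname{tr}\sigma\rangle+\tfrac12\langle\operatorname{tr}\sigma^TH\sigma\rangle\le\varepsilon+C_0\Big((1+[H])\,[\bar v-1]+\delta+\frac{\Xi}{\sqrt N}\Big). \tag{4.1}$$
*Here $v_i=|\sigma_i|^2$, $\Sigma=\operatorname{diag}(\sigma_i)$, and*
$$\Xi=|X_+|,\qquad X=\Sigma^T\big(A+\operatorname{diag}(H_i)\big)\Sigma .$$

**Proof.** We begin with case (R) and with fixed families $\sigma,H$. Choose an integer $n\ge\sqrt m\,L/\varepsilon$. The constants $C,c$ below depend only on $m,L,n$.

For a self-avoiding path $\pi=(i_0,\dots,i_k)$ in $G$, put
$$W(\pi)=A_{i_0i_1}\sigma_{i_1}A_{i_1i_2}\sigma_{i_2}\cdots A_{i_{k-1}i_k}\sigma_{i_k},$$
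with $W(\pi)=I$ when $k=0$. Let $W$ be the matrix whose $(i,j)$ block is $n^{-1/2}\sum_\pi W(\pi)$, the sum being over such paths from $i$ to $j$ of length less than $n$. Since $X\preceq X_+$,
$$\operatorname{tr}(XWW^T)\le\Xi\,|WW^T|. \tag{4.2}$$

We first compute the mean of the left side. On an edge, $\mathbb E\,A_{ij}QA_{ij}^T=\Delta^{-1}(\operatorname{tr}Q)I$ for every fixed $Q$. Therefore
$$\mathbb E\,W(\pi)W(\pi)^T=\Delta^{-k}v_{i_1}\cdots v_{i_k}I .$$
Let $w_i^k$ be the sum of these scalar factors over the self-avoiding paths of length $k$ from $i$. A product in which some edge occurs exactly once has mean zero, and distinct paths from $i$ have distinct edge sets. Hence
$$\mathbb E(WW^T)_{ii}=\frac1n\sum_{k=0}^{n-1}w_i^k\,I .$$

The contribution of $A$ to the left side of (4.2) is $1/n$ times a sum of terms
$$\operatorname{tr}\big(\sigma_i^TA_{ij}\sigma_jW(\pi)W(\pi')^T\big),$$
where $i\sim j$, $\pi$ starts at $j$, $\pi'$ starts at $i$, and both end at the same site. For the mean to be non-zero, the edge $ij$ must lie in one of the paths and their other edges must coincide. It cannot lie in both, since they would then be the two orientations of that edge and would end at different sites.

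So either $\pi'$ is the edge $ij$ followed by $\pi$, or the symmetric situation occurs. In the first case the term equals $\operatorname{tr}(\sigma_i^TW(\pi')W(\pi')^T)$. Summing gives
$$\frac{\mathbb E\operatorname{tr}(XWW^T)}{2N}=\frac1n\sum_{k=1}^{n-1}\langle w^k\operatorname{tr}\sigma\rangle+\frac1{2n}\sum_{k=0}^{n-1}\langle w^k\operatorname{tr}\sigma^TH\sigma\rangle. \tag{4.3}$$

Define $\tilde w^k$ like $w^k$, but with all walks allowed. At most a fraction $k^2/\Delta$ of the walks from a site repeat a site, so $|w_i^k-\tilde w_i^k|\le C/\Delta$. Also $\tilde w^k=\overline{v\,\tilde w^{k-1}}$, whence
$$[\tilde w^k-1]\le L^2[\tilde w^{k-1}-1]+[\bar v-1].$$
It follows that $[w^k-1]\le C([\bar v-1]+1/\Delta)$ for $k<n$.

Next, $|WW^T|^2$ is a sum over closed walks of length $k<4n$, each counted a bounded number of times. The mean of a term is at most $C\Delta^{-k/2}$ in absolute value, and it vanishes unless every edge of the walk is repeated. Such a walk has at most $k/2$ distinct edges, so there are at most $CN\Delta^{k/2}$ of them. Thus $\mathbb E|WW^T|^2\le CN$.

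Replace $w^k$ by 1 in (4.3), and restore the term $k=0$ of the first sum at a cost of at most $\varepsilon$. With (4.2) and the Cauchy–Schwarz inequality, this gives
$$\langle\operatorname{tr}\sigma\rangle+\tfrac12\langle\operatorname{tr}\sigma^TH\sigma\rangle\le\varepsilon+C_0\Big((1+[H])\big([\bar v-1]+\tfrac1\Delta\big)+\sqrt{\mathbb E\,\Xi^2/N}\Big), \tag{4.4}$$
where $C_0\ge1$ depends only on $m,L,n$.

As a function of the independent entries, $\Xi$ is convex and $L^2\sqrt{2/\Delta}$-Lipschitz. Gaussian concentration, or Talagrand's inequality for bounded entries [18], gives $\operatorname{Var}\Xi\le C/\Delta$ and
$$\mathbb P\big(|\Xi-\mathbb E\,\Xi|>\delta\sqrt N/4\big)\le Ce^{-c\delta^2N\Delta}.$$
So for large $\Delta$, (4.1) holds with $\delta/2$ in place of $\delta$, outside an event of this probability. In the same way $|A|\le2m\sqrt N$ outside an event of probability $Ce^{-cN\Delta}$.

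When $|A|\le2m\sqrt N$, both sides of (4.1) are Lipschitz in $(\sigma,H)$ for the norm $\max_i(|\sigma_i|+|H_i|)$, uniformly in $N$ and $G$. It therefore suffices to apply the preceding estimate on a net of $e^{C'N}$ points, where $C'$ depends only on $m,L,n,R,\delta$. A union bound settles case (R) when $\Delta_0$ is large.

In case (D), take $\Delta_0\ge4n$. A closed walk shorter than the girth lies in a tree, so it uses each edge an even number of times. Consequently $\operatorname{tr}(XWW^T)$ and $|WW^T|^2$ do not depend on the signs, and they equal their means under uniformly random signs. Now (4.2) gives (4.4) with $\Xi^2$ in place of $\mathbb E\,\Xi^2$, and (4.1) follows for large $\Delta_0$. □

## 5. A correction under which every ascent from the centre succeeds

Fix $0<\varepsilon<\min(1,\mathcal E_M/8)$ in this section and the next. Choose an admissible $\sigma$ such that
$$r(t)=\mathbb E\operatorname{tr}\sigma(t,Y_t)\qquad\text{satisfies}\qquad\int_0^Tr\ge\mathcal E_M-\varepsilon .$$
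Let $L\ge1$ bound $|\sigma|$, and choose $0<\gamma_0<1$ such that $\sigma(t,y)=0$ when $\gamma(y)>\gamma_0$.

Our correction credits a point with the gain that the diffusion has yet to collect. It also penalizes the point if diffusions started from its coordinates would have the wrong statistics later on.

For $0\le t\le s\le T$ define the $\mathbb R^2$-valued functions
$$g(s,y)=\big(|\sigma(s,y)|^2-1,\ \operatorname{tr}\sigma(s,y)-r(s)\big),\qquad h(t,s,y)=\mathbb E\,g(s,Y_s^{t,y}),$$
where $Y^{t,y}$ is the diffusion started from $y$ at time $t$. Since $\sigma$ is smooth and compactly supported, $h$ is smooth with bounded derivatives and solves Kolmogorov's backward equation [17]. Thus, componentwise,
$$\partial_th+\tfrac12\operatorname{tr}\big(\sigma^T\,\nabla_y^2h\,\sigma\big)=0,\qquad h(s,s,\cdot)=g(s,\cdot),\qquad h(0,s,0)=0, \tag{5.1}$$
with $\sigma$ evaluated at $(t,y)$. Put
$$Z_i(t,s,x)=\frac1\Delta\sum_{j\sim i}h(t,s,x_j),\qquad D(t,x)=\int_t^T[Z(t,s,x)]^2\,ds,$$
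$$\Gamma(t)=\int_t^T(r(s)-\varepsilon)\,ds-2\varepsilon .$$

Choose $T_0\in(0,T)$ with $\Gamma\le-\varepsilon$ on $[T_0,T]$. Let $\chi:[0,\infty)\to[0,T)$ be smooth and non-decreasing, equal to the identity on $[0,T_0]$ and constant on $[1,\infty)$. For constants $K,\kappa>0$ to be fixed below, define
$$\Theta(t,x)=\Gamma(t)-Ke^{-\kappa t}D(t,x),\qquad V(x)=N\,\Theta\big(\chi(q(x)),x\big). \tag{5.2}$$
The function $V$ does not involve the couplings. By (5.1) we have $D(0,0)=0$, so
$$V(0)=N\Gamma(0)\ge(\mathcal E_M-4\varepsilon)N. \tag{5.3}$$

**Lemma 5.1.** *There is $C_2\ge1$, independent of $N$ and $G$, such that $|V|\le C_2N$, $|\nabla V|\le C_2\sqrt N$, and the second and third derivatives of $V$ have operator norm at most $C_2$. If $t=q(x)<T_0$, then*
$$\nabla^2V(x)=\operatorname{diag}(H_i)+E,\qquad|E|\le C_2\sqrt{N/\Delta},$$
*where*
$$H_i=2\,\partial_t\Theta(t,x)\,I-2Ke^{-\kappa t}\int_t^T\bar Z_i(t,s,x)\cdot\nabla_y^2h(t,s,x_i)\,ds. \tag{5.4}$$
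*The dot denotes summation over the two components.*

**Proof.** Call a function *tame* if it is bounded and its first three derivatives have operator norms $O(N^{-1/2})$, $O(N^{-1})$ and $O(N^{-1})$. The function $\chi\circ q$ is tame.

The $k$-th derivative of $Z_i$ in a direction $u$ is at most $C\Delta^{-1}\sum_{j\sim i}|u_j|^k$. The same holds for the derivatives of $Z_i$ in $t$ and $s$. By Leibniz's rule, $D$ and its $t$-derivatives are tame, uniformly in $t$. The chain rule shows that $V/N$ is tame.

When $q(x)<T_0$, we have $\nabla^2V=2\,\partial_t\Theta\,I+N\nabla_x^2\Theta$ up to terms containing $\nabla q$. Those terms have bounded rank and bounded operator norm. As $N>\Delta$, they can be put into $E$.

In $N\nabla_x^2D$, the terms where both derivatives fall on the same factor $Z_i$ give the integral in (5.4). The remaining terms have $(j,k)$ block bounded by $C(\Pi^2)_{jk}$, where $\Pi$ is the matrix of $y\mapsto\bar y$. Finally, $|\Pi^2|\le|\Pi|=\sqrt{N/\Delta}$. □

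**Proposition 5.2.** *One can choose $K$, $\kappa$, $\Delta_0$ and $\eta_0>0$, depending only on $M$ and $\varepsilon$, so that the following holds $\Delta_0$-typically. At every $x\in(\mathbb R^m)^N$ with $V(x)>-\varepsilon N$, there is a unit vector $u$, supported on the sites where $\gamma(x_i)\le\gamma_0$, such that*
$$u^T\,\nabla^2(f+V)(x)\,u\ge2\eta_0 .$$

**Proof.** The hypothesis gives $\Gamma(\chi(q(x)))>-\varepsilon$, so $t=q(x)<T_0$. Put
$$\sigma_i=\sigma(t,x_i),\qquad v_i=|\sigma_i|^2,\qquad k=Ke^{-\kappa t},\qquad d=[Z(t,t,x)].$$
By the definition of $g$,
$$[\bar v-1]\le d,\qquad|\langle v\rangle-1|\le d,\qquad|\langle\operatorname{tr}\sigma\rangle-r(t)|\le d. \tag{5.5}$$
In what follows, $C$ and $C_1$ do not depend on $K$ or $\kappa$. Set
$$\omega=\int_t^T\Big\langle\bar Z_i(t,s,x)\cdot\operatorname{tr}\big(\sigma_i^T\nabla_y^2h(t,s,x_i)\sigma_i\big)\Big\rangle\,ds,\qquad\text{so that}\qquad|\omega|\le C\sqrt D .$$
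The backward equation and the self-adjointness of averaging give $\partial_tD=-d^2-\omega$. With (5.2) and (5.4), we obtain
$$\partial_t\Theta=-r(t)+\varepsilon+k(\kappa D+d^2+\omega),\qquad\tfrac12\langle\operatorname{tr}\sigma^TH\sigma\rangle=\langle v\rangle\,\partial_t\Theta-k\omega .$$
The terms $r(t)$ and $k\omega$ now cancel, and (5.5) yields
$$\langle\operatorname{tr}\sigma\rangle+\tfrac12\langle\operatorname{tr}\sigma^TH\sigma\rangle\ge\varepsilon+k(\kappa D+d^2)-d\,(1+|\partial_t\Theta|).$$
Both $|\partial_t\Theta|$ and $[H]$ are at most $C\big(1+k(\kappa D+d^2)+k\sqrt D\big)$.

Let $C_0$ be the constant of Lemma 4.1 for $L$ and $\varepsilon/4$, and put
$$\Omega=\langle\operatorname{tr}\sigma\rangle+\tfrac12\langle\operatorname{tr}\sigma^TH\sigma\rangle-\frac\varepsilon4-C_0(1+[H])[\bar v-1].$$
The preceding estimates show that
$$\Omega\ge\frac{3\varepsilon}4+k(\kappa D+d^2)-C_1d\,\big(1+k(\kappa D+d^2)+k\sqrt D\big). \tag{5.6}$$

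Fix $\kappa=2C_1^2$. The hypothesis on $V(x)$ also gives $kD\le C$, hence $D\le Ce^\kappa/K$. Since $s\mapsto[Z(t,s,x)]$ is $C$-Lipschitz,
$$d\le C\tau+\sqrt{D/\tau}\qquad\text{for }0<\tau\le T-T_0 .$$
We may therefore fix $K$ so large that $C_1d\le\frac12$ at all the points under consideration, and that $Ke^{-\kappa}\ge4C_1^2/\varepsilon$. Then (5.6) gives
$$\Omega\ge\frac{3\varepsilon}4+k\Big(C_1\sqrt D-\frac d2\Big)^2+\frac{kd^2}4-C_1d\ge\frac{3\varepsilon}4-\frac{C_1^2}k\ge\frac\varepsilon2 .$$

With $K$ and $\kappa$ fixed, the $H_i$ are bounded by a constant $R$. Apply Lemma 4.1 with this $R$ and $\delta=\varepsilon/(4C_0)$. It says that $\Omega\le C_0(\delta+\Xi/\sqrt N)$, so $\Xi\ge\delta\sqrt N$.

Increase $\Delta_0$ so that $L^2|E|\le\delta\sqrt N/4$. Then
$$\big|\big(\Sigma^T\nabla^2(f+V)(x)\,\Sigma\big)_+\big|\ge\Xi-L^2|E|\ge\tfrac12\delta\sqrt N. \tag{5.7}$$
This matrix has size $mN$, so it has a unit eigenvector $z$ with eigenvalue at least $\delta/(2\sqrt m)$. The vector $u=\Sigma z/|\Sigma z|$ has the required properties, with $2\eta_0=\delta/(2\sqrt m\,L^2)$. □

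We keep these constants from now on. Our first theorem concerns the original constraint set. It allows arbitrary unary potentials and needs no bound on $\|A\|_{\rm op}$.

**Theorem 5.3.** *The following holds $\Delta_0$-typically, for all affine functions $b$ at once. If $x$ is a local maximum of $f+b+V$ on $\mathcal K$ whose value is at least the value at $0$, then*
$$(f+b)(x)\ge b(0)+(\mathcal E_M-3\varepsilon)N .$$

**Proof.** Suppose that $V(x)>-\varepsilon N$. The vector $u$ of Proposition 5.2 moves only sites lying in the interior of $S$. So $x\pm\tau u\in\mathcal K$ for small $\tau$, which contradicts local maximality. Hence $V(x)\le-\varepsilon N$, and
$$(f+b)(x)\ge b(0)+V(0)+\varepsilon N .$$
The result follows from (5.3). □

**Remark 5.4.** The number $b(0)$ is the mean of $f+b$ over all labellings. Theorem 5.3 gives a guarantee for continuation. Enlarge the constraint set from $\{0\}$ to $\mathcal K$ through any nested family of compact sets, and at each stage ascend from the previous point to a local maximum of $f+b+V$. The bound holds whatever the schedule and whichever branch is taken at a bifurcation.

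## 6. Removing the remaining poor maxima by $l^p$ terms

The function $f+V$ may still have poor local maxima below the level of the centre. We now remove them, and drop the constraints as well. For an integer $p\ge4$, put
$$\rho(x)=\Big(\frac1N\sum_i\sum_a\max(\ell_a(x_i),0)^p\Big)^{1/p}.$$
For two labels this is the normalized $l^p$ norm. In general $\rho$ is positively homogeneous, $\rho^p$ is $C^3$, and $q\le\rho^2$. To each $x\ne0$ we associate the point $\hat x\in\mathcal K$ given by
$$y=\frac{x}{\rho(x)},\qquad\hat x_i=\frac{y_i}{\max(1,\gamma(y_i))}. \tag{6.1}$$
We say that $x$ is an *$\eta$-second-order point* of $F$ if
$$|\nabla F(x)|\le\eta\sqrt N\qquad\text{and}\qquad\nabla^2F(x)\preceq\eta I .$$
Every local maximum is such a point.

**Theorem 6.1.** *Let $M\ge2$ and $0<\varepsilon<\min(1,\mathcal E_M/8)$, and let $\Delta_0=\Delta_0(M,\varepsilon)$ be as above. For every $\Lambda\ge1$ there are $p$, $C$ and $\eta>0$, depending only on $M,\varepsilon,\Lambda$, with the following property. For each regular graph $G$ of degree at least $\Delta_0$ there is a $C^3$ function $\Psi$ on $(\mathbb R^m)^N$, independent of the couplings, such that:*

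*(i) $\Psi\le N(C-\rho^p)$, and the second and third derivatives of $\Psi$ at $x$ have operator norm at most $C(1+\max_i|x_i|)^C$.*

*(ii) The next assertion holds with probability at least $1-e^{-N}$ in case (R), and always in case (D) when the girth is at least $\Delta_0$. If $\|A\|_{\rm op}\le\Lambda$, then every $\eta$-second-order point $x$ of $f+\Psi$ is non-zero and satisfies*
$$f(\hat x)\ge(\mathcal E_M-8\varepsilon)N .$$

**Proof.** Put $\alpha=\Gamma(0)-2\varepsilon\ge\mathcal E_M-6\varepsilon>0$ and $\delta_0=\varepsilon/C_2$. Choose $p\ge4$ so large that
$$p>\Lambda+C_2+1,\qquad 2\Lambda/p\le\varepsilon,\qquad Mm^2p^2\gamma_0^{p-2}\le\eta_0/2. \tag{6.2}$$
Next choose $w_0\in(0,\frac12)$ with
$$w_0\big(C_2+\alpha\delta_0^{2-p}\eta_0\big)\le\eta_0/2,\qquad w_0(2\alpha+C_2)\le\varepsilon\delta_0^2. \tag{6.3}$$

Let $\theta_1$ be a smooth convex function equal to $\max(z,0)$ for $|z|\ge1$, with $\theta_1''>0$ on $(-1,1)$. Put $\theta(z)=\nu\,\theta_1(z/\nu)$. We take $\nu\in(0,\varepsilon)$ so small that
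$$\theta''(z)\ge\frac{1+\Lambda+C_2+2\alpha+p^2}{\varepsilon^2\delta_0^4}\qquad\text{whenever }w_0\le\theta'(z)\le1-w_0. \tag{6.4}$$
Finally let $\eta=\min(\eta_0/2,\varepsilon\delta_0^2)\le1$, and define
$$U=\alpha N(1-\rho^2),\qquad\Psi=V+N\,\theta\Big(\frac{U-V}N\Big)-N\rho^p. \tag{6.5}$$
Thus $\Psi$ is a smoothed maximum of $U$ and $V$, minus a confining term.

If $q(x)\le\delta_0^2$, Lemma 5.1 gives $V(x)\ge V(0)-\varepsilon N\ge U(x)+\varepsilon N$. The middle term of $\Psi$ therefore vanishes near such points. So $U$ is only used where $\rho\ge\delta_0$, and $\Psi$ is $C^3$.

The function $\rho^p$ satisfies the tame bounds up to a polynomial factor in $1+\max_i|x_i|$. So does $\rho^2$ on the set $\rho\ge\delta_0$. The chain rule gives the derivative bounds in (i), and the upper bound follows from $\theta(z)\le\max(z,0)+\nu$.

To prove (ii), assume the conclusion of Proposition 5.2 and that $\|A\|_{\rm op}\le\Lambda$. Let $x$ be an $\eta$-second-order point of $F=f+\Psi$. Let $w\in[0,1]$ be the value of $\theta'$ at $(U-V)(x)/N$. Then
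$$\nabla F=Ax+(1-w)\nabla V+w\nabla U-N\nabla\rho^p, \tag{6.6}$$
$$\nabla^2F=A+(1-w)\nabla^2V+w\nabla^2U-N\nabla^2\rho^p+\frac{\theta''}N\,\nabla(U-V)\,\nabla(U-V)^T. \tag{6.7}$$
The terms involving $U$ are absent when $w=0$.

*Step 1: $\rho(x)\le1$.* Multiply (6.6) by $x/N$ and use Euler's identity. Since $x\cdot\nabla U\le0$,
$$p\rho^p\le\Lambda q+(C_2+\eta)\sqrt q\le\Lambda\rho^2+(C_2+1)\rho .$$
By (6.2) this excludes $\rho>1$. In particular $q(x)\le1$ and $U(x)\ge0$.

*Step 2: $w\ge w_0$.* Suppose that $w<w_0$. Then $U-V<\nu N$ at $x$, so $V(x)>-\varepsilon N$. Let $u$ be the vector given by Proposition 5.2. The matrix $N\nabla^2\rho^p$ is block diagonal and $\gamma(x_i)\le\gamma_0$ on the support of $u$. Hence
$$0\le u^T(N\nabla^2\rho^p)u\le Mm^2p^2\gamma_0^{p-2}\le\eta_0/2 .$$
If $w>0$, then $\rho\ge\delta_0$. Since $\rho^2$ is a concave function of $\rho^p$, we have $\nabla^2\rho^2\preceq\frac2p\rho^{2-p}\nabla^2\rho^p$. Consequently $u^T\nabla^2U\,u\ge-\alpha\delta_0^{2-p}\eta_0$.

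The last term of (6.7) is positive semidefinite. So by (6.3), whether or not $w$ vanishes,
$$u^T\nabla^2F\,u\ge2\eta_0-w_0\big(C_2+\alpha\delta_0^{2-p}\eta_0\big)-\eta_0/2\ge\eta_0>\eta .$$
This is a contradiction. Thus $w\ge w_0$, and therefore $\rho(x)\ge\delta_0$.

*Step 3: the value of $f$.* Put $s=x\cdot\nabla(U-V)/N$, so that $|s|\le2\alpha+C_2$. We claim that
$$(1-w)|s|\le\varepsilon\delta_0^2. \tag{6.8}$$
If $w>1-w_0$, this follows from (6.3). Otherwise, test (6.7) against $x$ and use Euler's identity again:
$$1\ge\frac{x^T\nabla^2F\,x}N\ge\theta''s^2-\Lambda-C_2-2\alpha-p^2 .$$
Now (6.4) gives (6.8).

Multiplying (6.6) by $x/N$ yields
$$-\eta\le\frac{2f(x)}N-2\alpha\rho^2-p\rho^p-(1-w)s .$$
Hence $f(x)/N\ge\alpha\rho^2-\varepsilon\delta_0^2\ge(\alpha-\varepsilon)\rho^2$. In other words, $y=x/\rho(x)$ satisfies $f(y)\ge(\alpha-\varepsilon)N$.

*Step 4: clipping.* Let $z_i=\max(\gamma(y_i)-1,0)$. Then $|y_i-\hat x_i|\le z_i$ and $\binom p2z_i^2\le\gamma(y_i)^p$. As $\sum_i\gamma(y_i)^p\le N$, we get $|y-\hat x|\le2\sqrt N/p$. Both $y$ and $\hat x$ have norm at most $\sqrt N$, so
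$$|f(y)-f(\hat x)|\le2\Lambda N/p\le\varepsilon N .$$
Therefore $f(\hat x)\ge(\alpha-2\varepsilon)N\ge(\mathcal E_M-8\varepsilon)N$. □

**Remark 6.2.** 1) The smoothness of $\Psi$ is essential to the meaning of the theorem. For two labels and $0<\alpha N<\max_{\mathcal K}f$, every local maximum of $f-\alpha N\max_ix_i^2$ on the cube trivially rescales to a point of value at least $\alpha N$. But that function is singular at the origin, where finding an ascent direction is the original problem; compare [22].

2) By contrast, an $\eta$-second-order point of $f+\Psi$ can be reached from any point of $\mathcal K$ in polynomially many steps. Along an ascent, $f+\Psi$ stays in an interval of length $O(N)$ and $\rho$ stays bounded. The bounds in (i) are then polynomial in $N$. At a point which is not an $\eta$-second-order point, a step along the gradient or along a suitably signed top eigenvector of the Hessian gains $N^{-O(1)}$.

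3) The threshold $\Delta_0$ does not depend on $\Lambda$. For bounded couplings one may always take $\Lambda=2m\sqrt\Delta$. So the theorem covers, for example, periodic lattices of any size with a fixed large neighbourhood. In case (R) with $\Delta\ge\log N$, a constant $\Lambda(M)$ suffices with probability tending to 1 [4].

4) Inequality (5.7) survives the addition to $A$ of any symmetric matrix of Frobenius norm at most $\delta\sqrt N/(4L^2)$. Both theorems therefore hold for the perturbed objective after an adversarial change of the couplings of that size. In Theorem 6.1 the bound $\Lambda$ must then apply to the perturbed matrix.

## 7. Finding near ground states with two labels

We now evaluate $\mathcal E_2$. The natural diffusions are not compactly supported in $(-1,1)$, so we first relax that requirement.

**Lemma 7.1.** *Let $\sigma$ be smooth and bounded on $[0,T]\times(-1,1)$. Suppose that (3.2) has a solution staying in $(-1,1)$, with $\inf_t\mathbb E\,\sigma(t,Y_t)^2>0$. Then (3.4) holds for $M=2$.*

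**Proof.** Multiply $\sigma$ by a smooth cutoff with values in $[0,1]$, compactly supported in $(-1,1)$ and equal to 1 on $[-1+1/n,1-1/n]$. The new diffusion agrees with $Y$ until it leaves that interval. The probability that this happens by time $T$ tends to zero with $1/n$. So both expectations in (3.4) converge uniformly in $t$, and we pass to the limit. □

**Example 7.2 (an explicit choice).** Take $Y_t=\mathbb E(\operatorname{sign}B_1\mid B_t)$, a martingale of the type introduced by Bass [6]. With $\phi$ and $\Phi$ the standard normal density and distribution function, its coefficient is
$$\sigma(t,y)=\frac2{\sqrt{1-t}}\;\phi\Big(\Phi^{-1}\Big(\frac{1+y}2\Big)\Big).$$
We have $\mathbb E\,\sigma(t,Y_t)=2\phi(0)=\sqrt{2/\pi}$ and $\mathbb EY_t^2=\frac2\pi\arcsin t$. Hence $\mathbb E\,\sigma(t,Y_t)^2=\frac2\pi(1-t^2)^{-1/2}$. Letting $T\uparrow1$ in Lemma 7.1 gives
$$\mathcal E_2\ge\frac2\pi\int_0^1(1-t^2)^{-1/4}\,dt=0.7627\ldots$$
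This bound uses nothing from the theory of spin glasses. It is within $0.1\%$ of the numerical value of $P_*$.

To close the gap we quote three facts. Let $H_N(x)=N^{-1/2}\sum_{i<j}J_{ij}x_ix_j$ with standard Gaussian couplings. Put
$$P_*=\lim\frac1N\mathbb E\max_{\{\pm1\}^N}H_N,\qquad\mathcal F(\beta)=\lim\frac1N\mathbb E\log\sum_{x\in\{\pm1\}^N}e^{\beta H_N(x)} .$$
Let $\mu_\beta$ be the Parisi measure [25] and $\zeta(t)=\mu_\beta([0,t])$. Define $u(t,z)$ and $X_t$ by
$$u_t+\tfrac{\beta^2}2\big(u_{zz}+\zeta u_z^2\big)=0,\qquad u(1,z)=\log\cosh z,$$
$$dX_t=\beta^2\zeta(t)\,u_z(t,X_t)\,dt+\beta\,dB_t,\qquad X_0=0 .$$

(a) The $z$-derivatives of $u$ of positive order are bounded and continuous, $0<u_{zz}\le1$, and $u_z(t,\cdot)$ maps $\mathbb R$ onto $(-1,1)$. Moreover $\mathbb E\,u_z(t,X_t)^2=t$ on the support of $\mu_\beta$. See [3] and [19, Section 2].

(b) The convex function $\mathcal F$ is differentiable, with $\mathcal F'(\beta)=\beta\int_0^1t\,\zeta(t)\,dt$ [23].

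(c) For $\beta>1$, the support of $\mu_\beta$ is an interval $[0,q_\beta]$ with $0<q_\beta<1$, and $\mu_\beta$ has a $C^\infty$ density on $[0,q_\beta)$. This is Lopatto's theorem [19, Theorem 1.1].

The computation in the next proof is essentially that of [21].

**Proposition 7.3.** $\mathcal E_2=P_*$.

**Proof.** Apply Theorem 5.3 on the complete graph to a global maximum of $f+V$. This gives $\mathcal E_2\le P_*$.

For the converse, let $\beta>1$, $Y_t=u_z(t,X_t)$ and $Q_t=u_{zz}(t,X_t)$. By Itô's formula, $dY_t=\beta Q_t\,dB_t$, and $Q$ has drift $-\beta^2\zeta Q^2$. By (a) and (c), $\beta Q_t=\sigma(t,Y_t)$ for a function $\sigma$ that is bounded and smooth on $[0,T]\times(-1,1)$ for every $T<q_\beta$.

On $[0,q_\beta]$ we have $\mathbb EY_t^2=t$, and hence $\beta^2\mathbb EQ_t^2=1$. Since $\zeta=1$ on $[q_\beta,1]$, the function $u(q_\beta,\cdot)$ equals $\log\cosh$ up to a constant. Thus $\mathbb EQ_{q_\beta}=1-q_\beta$, and the Cauchy–Schwarz inequality gives $1-q_\beta\le1/\beta$. Integrating the drift yields $\mathbb EQ_t=\int_t^1\zeta$ for $t\le q_\beta$.

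Letting $T\uparrow q_\beta$ in Lemma 7.1 and using (b), we find
$$\mathcal E_2\ge\beta\int_0^{q_\beta}\!\!\int_t^1\zeta(s)\,ds\,dt=\mathcal F'(\beta)-\frac\beta2(1-q_\beta)^2\ge\mathcal F'(\beta)-\frac1{2\beta}.$$
By convexity, $\mathcal F'(\beta)\ge(\mathcal F(\beta)-\log2)/\beta\ge P_*-(\log2)/\beta$. Now let $\beta\to\infty$. □

**Corollary 7.4.** *Let $M=2$ and $0<\varepsilon<P_*/8$, and let the couplings be standard Gaussian. Let $G$ be the complete graph or, more generally, a $\Delta$-regular graph with $\Delta\ge\log N$ whose adjacency eigenvalues are all at least $-\varepsilon\Delta$. Take $\Psi$ and $\eta$ from Theorem 6.1, with $\Lambda$ a large absolute constant. Then, with probability tending to 1 as $N\to\infty$, every $\eta$-second-order point $x$ of $f+\Psi$ satisfies*
$$f(\hat x)\ge(P_*-8\varepsilon)N\ge\max_{\{\pm1\}^N}f-9\varepsilon N .$$

**Proof.** The first inequality follows from Theorem 6.1, Remark 6.2(3) and Proposition 7.3.

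For the second, take $x,x'\in\{\pm1\}^N$ and put $z_i=x_ix_i'$. The eigenvalue assumption gives $\langle z\bar z\rangle\ge\langle z\rangle^2-\varepsilon(1-\langle z\rangle^2)$. Therefore
$$\mathbb E\big(f(x)-f(x')\big)^2=N\big(1-\langle z\bar z\rangle\big)\le(1+\varepsilon)N\big(1-\langle z\rangle^2\big)=(1+\varepsilon)\,\mathbb E\big(H_N(x)-H_N(x')\big)^2 .$$
The Sudakov–Fernique inequality gives $\mathbb E\max f\le(\sqrt{1+\varepsilon}\,P_*+o(1))N$. Since $P_*\le1$, Gaussian concentration yields $\max f\le(P_*+\varepsilon)N$ with probability tending to 1. □

**Corollary 7.5.** *Let $M=2$ and $0<\varepsilon<P_*/8$. Let $G$ be $\Delta$-regular, with degree and girth at least $\Delta_0(2,\varepsilon)$. Take all $J_{ij}=-1$, and take $\Psi$ and $\eta$ from Theorem 6.1 with $\Lambda=\sqrt\Delta$. Then every $\eta$-second-order point of $f+\Psi$ rounds to a cut of $G$ with at least*
$$N\Big(\frac\Delta4+(P_*-8\varepsilon)\frac{\sqrt\Delta}2\Big)$$
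*edges.*

**Proof.** A labelling $x$ cuts $N\Delta/4+\sqrt\Delta\,f(x)/2$ edges. Apply case (D) of Theorem 6.1 and Proposition 7.3. □

Cuts of this size are produced by the randomized local algorithm of [12], and the constant $P_*$ is optimal for random regular graphs [10]. Corollary 7.5 adds that every second-order point of one fixed function yields such a cut.

## 8. Conclusion

For the SK model, the abundance of poor local maxima depends on how the problem is written. One smooth correction, chosen before the couplings are seen, leaves only maxima that round to near ground states. The initial guess, the schedule and the choices made at bifurcations then have no effect on the guarantee.

Several questions remain. We prove nothing about the particular deformation $p\downarrow1$ of [5], nor about the small neighbourhoods used in its experiments, and our constants deteriorate quickly as $\varepsilon\to0$. Theorem 6.1 rests on Euler's identity and so excludes unary terms, which Theorem 5.3 allows but does not exploit. Cliques of higher order are not treated. Finally, $\Psi$ couples the sites through averages, and it would be interesting to know whether a sum of single-site terms can have the same effect.
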